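# How many edges are needed for marginalizing and conditioning in graphical models?

Claude

*Autonomous unpublished manuscript*

Koster's MC graphs allow four edges between two vertices. It is determined, in three senses, how many of these are needed. First, when edges are added one by one to an MC graph on $n$ vertices, its independence model changes at most $\binom n2$ times, and this is sharp. Second, if two graphs are identified when they give the same independence model inside every larger graph, then the $2^{2n^2-n}$ MC graphs fall into $2^{n^2+o(n^2)}$ classes. Third, we consider strictly local procedures for marginalizing and conditioning, which start from the graph itself and may use finitely many kinds of vertex mark. The least number of states for a pair of vertices is 6 for directed acyclic graphs, 8 for directed graphs, 15 for chain graphs with Frydenberg's separation, and 16 for MC graphs.

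*Keywords:* chain graph; conditioning; enumeration; graphical Markov model; independence model; local computation; marginalization; MC graph

## 1. Introduction

The independence model of a directed acyclic graph (DAG) need not remain a DAG model when some variables are ignored and others are held fixed. Koster (2002) met this difficulty with the class of MC graphs, in which two vertices may be joined by any subset of $\{i\to j,\ i\leftarrow j,\ i\leftrightarrow j,\ i-j\}$. The class is closed under marginalizing and conditioning. Both operations are strictly local: when a vertex $k$ is removed, the new edges between $i$ and $j$ can be read off from the subgraph on $\{i,j,k\}$. The price is that a pair of vertices has sixteen possible states.

Koster asked whether these multiple edges really increase the supply of independence models. His Example 2.8 shows that the sixteen states of one pair can be told apart with the help of two auxiliary vertices. The present paper determines how far this example can be extended, and how far the number of states can be lowered. Roughly, the number of edges per pair that matter is one, two or four, according to what is demanded of the graph.

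*One edge.* Without auxiliary vertices, at most $\binom n2$ edges on $n$ vertices can be switched on and off so that all choices give different models. Directed cycles, multiple edges and self loops do not raise this number above its value for undirected graphs.

*Two edges.* With any number of auxiliary vertices, attached in any way, the number of MC graphs on $n$ vertices that can be told apart is $2^{n^2+o(n^2)}$. To first order in the exponent this is the square root of the number of MC graphs, and directed graphs attain it. Hence one edge more or less can always be detected at an isolated pair, but half of the information in a large MC graph has no Markovian meaning in any surroundings.

*Four edges.* Nevertheless, no strictly local procedure for all MC graphs can save even one of the sixteen states. Here the input is the graph itself, recoded pair by pair. The meaning of the states and the update rules are arbitrary, and vertices may carry marks from a finite set. If the input is known to be a directed graph the optimum is 8, and for a DAG it is 6. Koster's separation concept differs on chain graphs from that of Frydenberg (1990). We construct a strictly local procedure for the latter concept as well. It has 15 states, and this too is optimal.

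Other classes closed under both operations are the ancestral graphs of Richardson and Spirtes (2002), summary graphs (Wermuth 2011), ribbonless graphs (Sadeghi 2013) and, for Frydenberg's separation, chain mixed graphs and anterial graphs (Sadeghi 2016). Their algorithms consult ancestors of the conditioning set, or paths of unbounded length. Our bounds show that no strictly local algorithm exists for ancestral, chain mixed or anterial graphs. On the enumerative side, Schmid and Sly (2022) count the equivalence classes of DAGs asymptotically. Jahn *et al.* (2025) use redundant edges to show that the equivalence class of a random acyclic directed mixed graph has expected size $2^{\Omega(n^2)}$. Section 3 also rests on redundant edges, but treats all MC graphs and finds the exact exponent. Meek and Sadeghi (2026) characterize, for a separation concept based on sections, the mixed graphs that are equivalent to anterial graphs, which have no multiple edges. We know of no earlier lower bound on the number of states of a local procedure.

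Section 2 recalls the definitions and proves the first result, by a dimension argument. Section 3 reduces the second result to an extremal problem for multigraphs. Section 4 treats local procedures. These three arguments are independent of each other. Section 5 states what is left open.

## 2. MC graphs

We use the terminology of Koster (2002). An *MC graph* $G$ has a finite vertex set $V$. Distinct vertices $i,j$ may be joined by the *arrows* $i\to j$ and $i\leftarrow j$, the *arc* $i\leftrightarrow j$ and the *line* $i-j$, in any combination. A vertex may also carry the *self loop* $i-i$, and is then called *looped*. Each end of an edge is a *head* or a *tail*. The graph is *directional* if it has no lines or self loops, and *directed* if it has arrows only. Directed cycles, including those of length two, are allowed. The set $\mathrm{an}(a)$ consists of $a$ and all vertices having a directed path to $a$.

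A *path* may repeat vertices and edges. An occurrence of an intermediate point is a *collider* if two heads meet there, and a *non-collider* otherwise. The path is *open given* $c$ if all its colliders and none of its non-colliders are in $c$. Distinct vertices $i,j\notin c$ are *separated by* $c$ if no path between them is open given $c$. The *independence model* $I(G)$ is the set of these statements $(i,j\,|\,c)$. Separation of sets is defined pairwise, so it carries no further information.

**Fact 2.1** (Koster 2002, Remarks 2.4). *Let $c=V\setminus\{i,j\}$. Then $i$ and $j$ are separated by $c$ if and only if there is no path between them whose intermediate points are all colliders in $c$.*

For an independence model $I$ over $V$ and disjoint $m,c\subseteq V$, let $I^{m\cdot c}$ consist of the statements $(i,j\,|\,d)$ over $V\setminus(m\cup c)$ with $(i,j\,|\,c\cup d)\in I$.

*Koster's rule* for removing a vertex $k$ is as follows. Take an edge $f$ between $i$ and $k$ and an edge $f'$ between $k$ and $j$, where $i,j\ne k$; possibly $i=j$ and $f=f'$. They produce an edge having the end of $f$ at $i$ and the end of $f'$ at $j$ in the following cases:

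- when conditioning on $k$, if both have a head at $k$;
- when marginalizing over $k$, if one of them has a tail at $k$ or $k$ is looped.

Self loops other than $i-i$ are discarded, and $k$ is deleted. By Propositions 3.6 and 3.10 of Koster (2002), the resulting graphs have the models $I(G)^{\varnothing\cdot\{k\}}$ and $I(G)^{\{k\}\cdot\varnothing}$, respectively.

Call a set of edges *free over* $G$ if adding different subsets of it to $G$ always gives different independence models.

**Example 2.2** (Koster 2002, Example 2.8). Start from $p\to x$, $q\to y$, and add any edges between $x$ and $y$. Then $p$ and $q$ are separated by $\{y\}$, $\{x\}$, $\{x,y\}$ or $\varnothing$ exactly when $x\to y$, $x\leftarrow y$, $x\leftrightarrow y$ or $x-y$, respectively, is absent. So the four edges form a free set.

To bound free sets we express separation by determinants. Give each vertex $i$ two indices $i_t$ and $i_h$, one for tails and one for heads. An edge is then an unordered pair of indices, and a self loop is the diagonal position $(i_t,i_t)$. Let $W$ be the symmetric matrix with an indeterminate $w_e$ in the positions of each edge $e$ of $G$, and zeros elsewhere. Let $J$ be block diagonal, with the following block on $(i_t,i_h)$ for every $i$:

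$$\begin{pmatrix}0&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&1\\1&0\end{pmatrix}^{-1}.$$

The matrix $J-W$ is invertible over the ring of formal power series $\mathbb Q[[w]]$. Let $\Sigma=\Sigma(G)$ be the submatrix of its inverse on the tail indices. The next lemma is a version of the path expansion of covariances in linear structural equation systems (see Koster 1999; Sullivant *et al.* 2010).

**Lemma 2.3.** *The vertices $i$ and $j$ are separated by $c$ if and only if $\det\Sigma_{\{i\}\cup c,\{j\}\cup c}=0$.*

*Proof.* Delete the rows and columns $k_t$, $k\in c$, from $J$ and $W$, to get $J'$ and $W'$. The constant term of $\Sigma$ is the identity, so $\Sigma_{c,c}$ is invertible. The inverse of a principal submatrix is a Schur complement in the inverse of the whole matrix. Hence

$$\frac{\pm\det\Sigma_{\{i\}\cup c,\{j\}\cup c}}{\det\Sigma_{c,c}}=\big[(J'-W')^{-1}\big]_{i_t,j_t}=\sum_{r\ge0}\big[J'^{-1}(W'J'^{-1})^r\big]_{i_t,j_t}.$$

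The right-hand side is a sum over the paths from $i$ to $j$ having no tail in $c$. Each edge $e$ contributes a factor $w_e$, and each end-point a factor 1. An intermediate point outside $c$ contributes 0 if it is a collider, and 1 otherwise. An intermediate point in $c$ is a collider and contributes $-1$. The non-zero terms therefore correspond to the open paths.

The number of colliders on an open path is half the number of its edge ends in $c$. So the monomial of a term determines its sign, and no terms cancel. □

**Theorem 2.4.** *Let $G_0\subseteq G_1\subseteq\dots\subseteq G_r$ be MC graphs on the same $n$ vertices, with pairwise different independence models. Then $r\le\binom n2$. In particular, a free set over a graph with $n$ vertices has at most $\binom n2$ edges. Both bounds are attained.*

*Proof.* Let $\sigma$ be a symmetric $n\times n$ matrix of indeterminates. Let $P(G)$ be the kernel of the homomorphism

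$$\mathbb Q[\sigma]\to\mathbb Q[[w]][\lambda_1,\dots,\lambda_n],\qquad \sigma_{ij}\mapsto\lambda_i\lambda_j\Sigma_{ij}(G).$$

The target is an integral domain, so $P(G)$ is prime.

If $G\subseteq G'$, then $\Sigma(G)$ arises from $\Sigma(G')$ by setting some $w_e$ to zero. Hence $P(G')\subseteq P(G)$. If the models differ, then some statement holds in $G$ and fails in $G'$. By Lemma 2.3 the corresponding minor of $\sigma$ lies in $P(G)\setminus P(G')$.

Thus $P(G_r)\subsetneq\dots\subsetneq P(G_0)$. All these ideals lie in that of the edgeless graph, which is generated by the $\sigma_{ij}$ with $i<j$ and has height $\binom n2$. This proves the bounds. By Fact 2.1, the $\binom n2$ lines are free over the edgeless graph. □

If the two fixed arrows are counted, Example 2.2 gives a chain with $6=\binom42$ steps. Koster's example is therefore extremal.

## 3. Interchangeable graphs

Auxiliary vertices can reveal edges which have no effect on the model of the graph itself. We now allow all possible surroundings.

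**Definition 3.1.** *MC graphs $G$ and $G'$ on $V$ are* interchangeable *if $I(G\cup H)=I(G'\cup H)$ for every MC graph $H$ whose vertex set contains $V$. The number of classes of interchangeable MC graphs on $\{1,\dots,n\}$ is denoted by $N(n)$.*

Thus $\log_2N(n)$ is the number of bits that must be kept about a graph which may later become part of a larger system.

**Example 3.2.** Let $G$ be directed, and let $H$ consist of an arrow $j'\to j$ for each $j\in V$, where the $j'$ are new vertices. Let $i\ne j$ be in $V$. By Fact 2.1, $i$ and $j'$ are separated in $G\cup H$ by all other vertices exactly when $i\to j$ is absent. So the arrows on $V$ are free over $H$, and $N(n)\ge2^{n(n-1)}$.

### 3.1. Implied edges

A *frame* of $G$ is a pair $(c,a)$ with $c\subseteq a\subseteq V$ such that:

(F1) if $i\to j$ and $j\in a$, then $i\in a$;

(F2) if $i-j$ (possibly $i=j$) and $i,j\notin c$, then $i,j\in a$.

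We shall use the following consequence: if $i-j$ and $i\notin c$, then $j\in a$. In particular, every line has an end in $a$.

An edge is *admissible* for the frame if its end-points are in $a$ and it has no tail in $c$. A path is admissible if all its edges are. The next lemma adapts the moralization criterion of Lauritzen *et al.* (1990) to MC graphs.

**Lemma 3.3.** *Let $i,j\notin c$ be distinct. There is an open path between $i$ and $j$ given $c$ if and only if they are joined by an admissible path for every frame $(c,a)$ with $i,j\in a$.*

*Proof.* Let $l$ be the set of end-points of those lines and self loops which have no end in $c$. The least frame in question has $a_0=\mathrm{an}(c\cup l\cup\{i,j\})$, and it suffices to consider this frame.

An open path has no tail in $c$, and its colliders and end-points are in $a_0$. From a non-collider, follow the path in a direction in which it leaves by a tail, and continue as long as the edges are forward arrows. This stops at a collider, an end-point, or a vertex of $l$. So the non-colliders are in $a_0$ as well.

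Conversely, take an admissible path with as few colliders outside $c$ as possible, counting occurrences. Suppose $k$ is such a collider.

If $k\in\mathrm{an}(c\cup l)$, take a shortest directed path from $k$ to $c\cup l$, possibly of length zero, and let it end at $z$. Insert at $k$ a detour which follows this path to $z$ and returns along it. If $z\in l$, let the detour also go from $z$ along a line or self loop avoiding $c$, and back, before it returns.

Otherwise there is a directed path avoiding $c$, possibly of length zero, from $k$ to an end-point, say $i$. Use its reverse in place of the part of the given path from $i$ to this occurrence of $k$.

In both cases the new path is admissible and has fewer colliders outside $c$. So there is no such collider, and the path is open. □

An edge $e$ between distinct vertices $u,v$ is *implied* by $G$ if, for every frame of $G$:

- it is also a frame of $G+e$;
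- if $e$ is admissible, then $G$ has an admissible path between $u$ and $v$.

In that case $I(G+e)=I(G)$, by Lemma 3.3. A frame of a graph restricts to a frame of each subgraph. So an edge implied by $G$ is implied by every graph containing $G$, and $G+e$ is interchangeable with $G$.

Call a graph *saturated* if it contains all the edges it implies. Every graph is interchangeable with a saturated one. Saturation is preserved by taking induced subgraphs and by deleting self loops. If $\mathcal S_n$ is the set of saturated graphs on $\{1,\dots,n\}$ without self loops, then

$$N(n)\le2^n|\mathcal S_n|.\tag{1}$$

Three vertices can carry twelve edges. The key observation is that any eight of them force an implied edge once the vertices are replicated.

**Lemma 3.4.** *Let $\Gamma$ be an MC graph on three vertices, with no self loops and at least eight edges. Then there are a graph $F$ and an edge $e\notin F$ such that:*

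(a) *$F$ implies $e$;*

(b) *$F+e$ has at most one edge between any two vertices;*

(c) *some map from the vertices of $F$ to those of $\Gamma$ takes every edge of $F+e$ to an edge of $\Gamma$, preserving heads and tails.*

*Proof.* Let $X,Y,Z$ denote the vertices of $\Gamma$ in any order. Vertices of $F$ are written with the corresponding small letters, which specifies the map in (c).

Write $U\Rightarrow U'$ if $\Gamma$ has a directed path of length at least two from $U$ to $U'$; here $U=U'$ is allowed. A copy $u$ of $U$ can then be *tied* to a different vertex $u'$, a copy of $U'$, by adding to $F$ a copy of this path with new intermediate vertices. This respects (b), and makes $u'\in a$ entail $u\in a$ in every frame.

We construct $F$ and $e$ in five situations.

(i) *$X\leftrightarrow Y$, $X\Rightarrow Y$ and $Y\Rightarrow Y$.* Take $x\leftrightarrow y'\leftrightarrow x'\leftrightarrow y$, and tie $x'$ and $y'$ to $y$. Let $e$ be $x\leftrightarrow y$. If $x,y\in a$, then the displayed path is admissible.

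(ii) *$X\to Y\leftrightarrow Z$, $X\to Z$ and $Y\Rightarrow Z$.* Take $x\to y\leftrightarrow z$, and tie $y$ to $z$. Let $e$ be $x\to z$. If $z\in a$, then $y,x\in a$, so (F1) holds for $e$. If also $x\notin c$, then the displayed path is admissible.

(iii) *$X\to Z\leftarrow Y$, $X-Y$, $Z\Rightarrow X$ and $Z\Rightarrow Y$.* Take $x\to z\leftarrow y$ and $x'-y'$, and tie $z$ to both $x'$ and $y'$. Let $e$ be $x-y$. One of $x',y'$ is in $a$, so $z,x,y\in a$ and (F2) holds for $e$. If $x,y\notin c$, then $x\to z\leftarrow y$ is admissible.

(iv) *$X-Z-Y$, and all three arcs are present.* Take

$$x\leftrightarrow z\leftrightarrow y,\qquad x\leftrightarrow y'\leftrightarrow x'\leftrightarrow y,\qquad x'-z-y'.$$

Let $e$ be $x\leftrightarrow y$, and suppose $x,y\in a$. If $z\in a$, the first path is admissible. Otherwise $z\notin c$, so $x',y'\in a$ and the second path is admissible.

(v) *$X\to Z\leftarrow Y$, $X\leftrightarrow Z$, and all three lines are present.* Take

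$$x\to z_1\leftrightarrow x'\leftrightarrow z_2\leftarrow y,\qquad z_1-y,\qquad z_2-x,\qquad x'\to z_3-x.$$

Let $e$ be $x-y$. There is nothing to check unless $x,y\notin c$. In that case $z_1,z_2,z_3\in a$, and hence $x,y,x'\in a$. So (F2) holds for $e$, and the first path is admissible.

Now suppose that none of (i)–(v) occurs, however the vertices are named. We show that $\Gamma$ has at most seven edges.

First, let the arrows of $\Gamma$ form a strongly connected graph. Then $\Rightarrow$ always holds, and (i) excludes all arcs. The other nine possible edges split into three triples of the form $\{X-Y,\ X\to Z,\ Y\to Z\}$. By (iii) no triple is complete. So there are at most six edges.

Second, let there be a directed cycle without strong connectivity. We may assume that $X\to Y$ and $Y\to X$. The arrows at $Z$ all leave $Z$ or all enter it. By (i), $X\leftrightarrow Y$ is absent, so it suffices to show that at most two arrows and arcs meet $Z$. If an arrow leaves $Z$, then $Z\Rightarrow X$ and $Z\Rightarrow Y$, and (i) excludes both arcs at $Z$. If none does, then (ii) excludes one of $X\to Z$, $Y\leftrightarrow Z$, because $Y\to X\to Z$ would give $Y\Rightarrow Z$. Likewise it excludes one of $Y\to Z$, $X\leftrightarrow Z$.

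Finally, let there be no directed cycle, so that there are at most three arrows. Eight edges would include at least five lines and arcs. By (iv) they would consist of three lines, two arcs and three arrows. Let $Z$ be the vertex which receives two arrows. One of the arcs meets $Z$, and this is situation (v). □

### 3.2. Counting

A *box* on $\{1,\dots,n\}$ is given by a non-empty list of edge sets for each pair of vertices. Its members are the graphs formed by choosing one entry from each list. An edge is *variable* if it occurs in some members but not in all. A box with $v$ variable edges has at most $2^v$ members.

We need two known results. The first is the counting theorem for hereditary properties of edge colourings (Falgas-Ravry *et al.* 2016, Corollary 2.15; see also Falgas-Ravry *et al.* 2019 and Terry 2018), applied with sixteen colours. The second is due to Erdős (1964).

**Fact 3.5.** (i) *Let $\mathcal P$ be a class of MC graphs without self loops, closed under relabelling and induced subgraphs. Let $\mathcal P_n$ be the set of its members on $\{1,\dots,n\}$, assumed non-empty for all $n$. If $b_n$ is the size of the largest box contained in $\mathcal P_n$, then $|\mathcal P_n|\le2^{o(n^2)}b_n$.*

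(ii) *Fix $s$ and $\delta>0$. For large $n$, every family of at least $\delta n^3$ triples from an $n$-set contains all triples transversal to some three disjoint sets of size $s$.*

**Proposition 3.6.** *The number of variable edges of a box contained in $\mathcal S_n$ is at most $n^2+o(n^2)$, uniformly over such boxes.*

*Proof.* Call a triple of vertices *heavy* if it spans at least eight variable edges. We first show that there are $o(n^3)$ heavy triples.

Choose $F$ and $e$ for each of the finitely many graphs $\Gamma$ in Lemma 3.4, and let $s$ bound the numbers of vertices of these graphs $F$. Suppose there are $\delta n^3$ heavy triples. By averaging, some partition of the vertices into classes $X,Y,Z$ makes at least $2/9$ of them transversal. On a fraction at least $2^{-12}$ of these, the variable edges form one and the same graph $\Gamma$ on $\{X,Y,Z\}$. For large $n$, Fact 3.5(ii) gives $s$ vertices in each class such that every transversal triple of them carries $\Gamma$.

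Place $F+e$ on these vertices according to Lemma 3.4(c). Its edges are variable, and by (b) they lie on different pairs. So some member of the box contains $F$ and omits $e$. This member is not saturated, a contradiction.

Next, $r$ vertices with no heavy triple span at most $r^2$ variable edges. This is a simple case of the weighted Turán problem of Bondy and Tuza (1997), and follows by induction. If every pair has at most two variable edges, the claim is clear. Otherwise take a pair with at least three. Each other vertex sends at most four variable edges to this pair. Deleting the pair thus removes at most $4+4(r-2)=r^2-(r-2)^2$ edges.

For fixed $r$, a random set of $r$ vertices contains a heavy triple with probability $o(1)$. So the mean number of variable edges per pair is at most $r^2/\binom r2+o(1)$. As $r$ is arbitrary, this mean is at most $2+o(1)$. □

**Theorem 3.7.** *The number of classes of interchangeable MC graphs satisfies*

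$$2^{n(n-1)}\le N(n)\le2^{n^2+o(n^2)}.$$

*Proof.* The lower bound is Example 3.2. For the upper bound combine (1), Fact 3.5(i) and Proposition 3.6. □

**Corollary 3.8.** *MC graphs on $n$ vertices define at most $2^{n^2+o(n^2)}$ independence models. A set of edges among $n$ vertices which is free over a graph of any size has at most $n^2+o(n^2)$ members, and $n(n-1)$ is attained.*

## 4. Local marginalizing and conditioning

In this section vertices are natural numbers. Fix a finite set $Q$ of *states* and a finite set $R$ of *marks*. A *diagram* on $V$ assigns a mark to each vertex and a state to each pair of distinct vertices. Since the vertices are ordered, a state can record a direction.

**Definition 4.1.** *Let $\mathcal C$ be a class of graphs, closed under induced subgraphs, in which each graph $G$ has an independence model $I(G)$. A* local calculus *for $\mathcal C$ with $|Q|$ states consists of the following.*

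(L1) *An initial diagram for each $G\in\mathcal C$, on the vertex set of $G$. The mark of $i$ depends only on the subgraph induced by $\{i\}$, and the state of $\{i,j\}$ only on the subgraph induced by $\{i,j\}$.*

(L2) *Two operations, marginalizing and conditioning, each of which removes a chosen vertex $k$ from a diagram. For each operation, the new mark of $i$ depends only on the old diagram on $\{i,k\}$, and the new state of $\{i,j\}$ only on the old diagram on $\{i,j,k\}$.*

(L3) *A map from diagrams to independence models. It returns $I(G)^{m\cdot c}$ whenever the diagram arises from the initial diagram of $G$ by marginalizing over the vertices of $m$ and conditioning on those of $c$, in any order.*

*All rules may use the names of the vertices involved.*

Koster's rule is a local calculus with 16 states and two marks, looped and unlooped. The map in (L3) need not be defined by paths, or be efficiently computable.

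A *chain graph* has lines and arrows, at most one per pair. Its vertices can be divided into ordered blocks, with lines inside blocks and arrows pointing to later blocks. Its *chain components* are the connected components of its lines. In this section chain graphs always carry Frydenberg's separation. To decide $(i,j\,|\,d)$, restrict the graph to the least set which contains $\{i,j\}\cup d$ and is closed under taking parents and neighbours along lines. Then join any two parents of the same chain component, ignore directions, and apply ordinary separation in this *moral graph*.

### 4.1. Lower bounds

Distinguishing $r$ configurations of a single pair does not give a lower bound, because the marks or the other pairs might store the difference. We therefore make many pairs share the same vertices.

Let $K_1,\dots,K_r$ be graphs, called *gadgets*, on a common vertex set. This set consists of $x$, $y$ and some *hidden* vertices, each designated for marginalizing or for conditioning. Given $\tau:\{1,\dots,s\}^2\to\{1,\dots,r\}$, construct $G_\tau$ as follows. Take vertices $p,q,x_1,\dots,x_s,y_1,\dots,y_s$ and all arrows $p\to x_u$ and $q\to y_v$. For each $(u,v)$ attach a copy of $K_{\tau(u,v)}$ at $x_u,y_v$, with its own hidden vertices.

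Let $G_\tau^{uv}$ arise by deleting all $x_{u'}$ with $u'\ne u$ and all $y_{v'}$ with $v'\ne v$. Let $I_\tau^{uv}$ be the model on $\{p,q,x_u,y_v\}$ obtained from $I(G_\tau^{uv})$ by removing all hidden vertices as designated.

**Lemma 4.2.** *Suppose that, for every $s$, all $G_\tau$ belong to $\mathcal C$ and $I_\tau^{uv}$ determines $\tau(u,v)$. Then every local calculus for $\mathcal C$ has at least $r$ states.*

*Proof.* Name the vertices in the same way for all $\tau$. Remove the hidden vertices from the initial diagram of $G_\tau$ in a fixed order, and call the result $D_\tau$.

By (L1), (L2) and induction on the number of steps, the restriction of $D_\tau$ to $\{p,q,x_u,y_v\}$ is the diagram that the same steps produce from $G_\tau^{uv}$. By (L3) it determines $I_\tau^{uv}$, and hence $\tau(u,v)$.

So $\tau$ is determined by the $2s+2$ marks, the states of the $s^2$ pairs $\{x_u,y_v\}$, and the states of the $4s+1$ pairs containing $p$ or $q$. Therefore

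$$r^{s^2}\le|R|^{2s+2}\,|Q|^{s^2+4s+1}.\tag{2}$$

Letting $s\to\infty$ gives $r\le|Q|$. □

**Proposition 4.3.** *A local calculus needs at least 16 states for MC graphs, 8 for directed graphs, 6 for DAGs and 15 for chain graphs.*

*Proof.* We apply Lemma 4.2, writing $x,y$ for $x_u,y_v$. Gadgets are assembled from pieces. Different pieces have different hidden vertices, and the hidden vertices of an unused piece are left isolated. Vertices named $z$ are marginalized over, and vertices named $k$ or $k'$ are conditioned on.

*MC graphs.* Take the sixteen sets of edges between $x$ and $y$, and use Example 2.2.

*Directed graphs.* Take the eight subsets of the pieces $x\to y$, $x\leftarrow y$ and $x\leftarrow z\to y$. Koster's rule turns the last piece into $x\leftrightarrow y$. The remnants of other gadgets in $G_\tau^{uv}$ produce no edges. So Example 2.2 applies again.

*DAGs.* Use the pieces

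$$T:\ x\to k\leftarrow y,\qquad A:\ x\to k\leftarrow z\to y,\qquad B:\ x\leftarrow z\to k\leftarrow y,\qquad L:\ x\leftarrow z\to y.$$

The six gadgets are $\varnothing$, $T$, $A$, $B$, $A\cup B$ and $L$. Every $G_\tau$ is acyclic. Between $x$ and $y$, Koster's rule produces no edge, $x-y$, $x\to y$, $x\leftarrow y$, both arrows, and $x\leftrightarrow y$, respectively. Apart from these it produces only self loops.

Condition in each case on the other two vertices of $\{p,q,x,y\}$. By Fact 2.1:

- $x,y$ are separated exactly when no edge joins them;
- $x,q$ are separated exactly when no such edge has a head at $y$;
- $p,y$ are separated exactly when no such edge has a head at $x$;
- $p,q$ are separated exactly when the arc is absent.

These statements distinguish the six gadgets.

*Chain graphs.* Use the fifteen proper subsets of the pieces

$$T:\ x\to k\leftarrow y,\qquad A:\ x\to k\leftarrow z\to k'-y,\qquad B:\ x-k'\leftarrow z\to k\leftarrow y,\qquad L:\ x-k'-y.$$

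Every $G_\tau$ is a chain graph. Its first block consists of $p,q$ and the vertices $z$, its second of the $x_u$, $y_v$ and the vertices $k'$, and its third of the vertices $k$.

Consider the same four statements. Each of them retains all non-isolated vertices of $G_\tau^{uv}$ before moralization. So a statement fails exactly when its two vertices are joined, in the moral graph of $G_\tau^{uv}$, by a path with only vertices $z$ as intermediate points.

The parents of the chain component of $x$ include $p$ and the vertices $z$ of the pieces $B$ attached to $x$. These form a clique. So do $q$ and the vertices $z$ of the pieces $A$ attached to $y$. The two cliques merge exactly when gadget $(u,v)$ contains $L$. The only other relevant edges join $p$ to $x$, $q$ to $y$, $x$ to the $z$ of each piece $A$ attached to $x$, $y$ to the $z$ of each piece $B$ attached to $y$, and $x$ to $y$ if gadget $(u,v)$ contains $T$.

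Hence the statements for $(x,q)$, $(p,y)$ and $(p,q)$ fail exactly when gadget $(u,v)$ contains $A$, $B$ and $L$, respectively. The statement for $(x,y)$ fails exactly when it contains $T$ or all of $A,B,L$. This distinguishes the fifteen proper subsets. □

### 4.2. Directional graphs

**Proposition 4.4.** *There is a local calculus with 8 states for directional graphs, and one with 6 states for DAGs.*

*Proof.* Apply Koster's rule, and after each step *prune*: delete an edge between distinct vertices if another edge present arises from it by turning tails at looped vertices into heads. Pruning preserves the model. Indeed, on an open path the deleted edge can be replaced by the other edge together with the self loops at the altered ends, since these ends lie outside the conditioning set.

We claim that both ends of every line are looped at all times. If the initial graph is a DAG, we also claim that no directed cycle consists of unlooped vertices. Both claims hold initially, and pruning preserves them.

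Suppose the removal of $k$ produces an edge from $f$ and $f'$ which has a tail at $i$, and that $i$ is unlooped afterwards. Then $f$ is not a line, so $f$ is $i\to k$. The vertex $k$ is unlooped and is being marginalized over, since otherwise $f$ combined with itself would give a self loop at $i$. So $f'$ has a tail at $k$ and is not a line; that is, $f'$ is $k\to j$. The new edge is thus an arrow which abbreviates $i\to k\to j$, with $k$ unlooped. Both claims follow.

Now count the configurations of a pair $\{i,j\}$, given its marks. If both vertices are looped, pruning leaves no edge, a single edge, or the two arrows. This gives six configurations. If only $i$ is looped, there is no line and at most one of $i\to j$, $i\leftrightarrow j$, while $i\leftarrow j$ is optional. This gives six again. If neither is looped, there is no line, which gives eight. For a DAG the two arrows cannot then occur together, which leaves six.

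Let the state of a pair be the position of its configuration in the list belonging to its marks. The new marks of $i$ and $j$ are determined by the old diagram on $\{i,j,k\}$, so (L2) holds. □

### 4.3. Chain graphs

An *extended graph* has *active* and *inactive* vertices, and its edges are *lines* and *links*. Each end of a link has one of the *labels* $t,h,g$. A link with $t$ at $i$ and $h$ at $j$ is written $i\to j$. Self loops of every kind are allowed. Informally, $g$ records a head that is reached along lines through a vertex which has already been conditioned on.

Cutting a path at its links divides it into *sections*, each a single vertex or a sequence of lines. A section has a label on each side: that of the adjoining end of a link, or $t$ if the path ends there. A path between distinct vertices outside $d$ is *open given* $d$ if every section satisfies two conditions.

(S1) If one label is $t$, then the other is not $g$ and the section avoids $d$.

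(S2) If both labels are $h$, then the section meets $d$ or contains an active vertex.

Separation means the absence of open paths. For a chain graph with all vertices inactive, the conditions say that sections between two heads meet $d$ and all other sections avoid $d$. This is the criterion of Studený (1998), which is equivalent to Frydenberg's (see also Studený and Bouckaert 1998; Sadeghi 2016, Section 3).

**Lemma 4.5.** *The following changes preserve the independence model of an extended graph.*

(a) *Making $i$ active, if $i-k$ or $i\to k$ for an active vertex $k$.*

(b) *Replacing a link with label $h$ at an active vertex by the two links with $t$ and $g$ in that place.*

(c) *Replacing a line whose ends are active by the two links labelled $tt$ and $gg$.*

*Proof.* We modify an open path at one place at a time.

(a) Only a section labelled $hh$ which avoids $d$ can depend on $i$ being active. Insert the detour $i-k-i$ or $i\to k\leftarrow i$ into it. The first puts an active vertex into the section. The second splits it into sections labelled $ht$, $hh$ and $th$. The middle one is the active vertex $k$, and the others avoid $d$.

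(b) Replace this $h$ by $t$ if the other label of its section is $t$, and by $g$ otherwise. Conversely, changing $t$ or $g$ back to $h$ cannot violate (S1), and (S2) holds because the vertex is active.

(c) Replace the line by the link $tt$ if its section has a label $t$, and by the link $gg$ otherwise. Conversely, two sections joined by the link $tt$ avoid $d$ and have no label $g$. Two sections joined by the link $gg$ have no label $t$. In both cases merging them along the line respects (S1), and the merged section contains an active vertex. □

Call an extended graph *tame* if, at each inactive vertex, every end of a link is labelled $h$ or is the tail of an arrow. Making vertices active preserves tameness. By (b) and (c), applied edge by edge, a tame graph can be made *normal*. This means that only the following edges occur; the first and last rows also cover self loops.

| Vertices | Permitted edges |
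|---|---|
| $i,j$ inactive | $i-j$, $\ i\to j$, $\ j\to i$, and the link $hh$ |
| $i$ active, $j$ inactive | $i-j$, $\ i\to j$, $\ j\to i$, and the link with $g$ at $i$ and $h$ at $j$ |
| $i,j$ active | the links $gg$, $tg$, $gt$ and $tt$ |

Normal graphs are tame.

**Lemma 4.6.** *If distinct vertices $i,j$ of a normal graph are joined by all four permitted edges, then the one listed last can be deleted without changing the model.*

*Proof.* Let $e$ be this edge, and consider an occurrence of $e$ on an open path.

In the third row, replace $e$ by the links $tg$, $gg$, $gt$, going from $i$ to $j$, back to $i$, and again to $j$. The two new sections are labelled $gg$.

In the other rows let $\alpha$ and $\beta$ be the sections adjoining $e$ at $i$ and $j$. Consider their *outer* labels, on the sides away from $e$.

If both are $t$, then $\alpha$ and $\beta$ avoid $d$, and we replace $e$ by the line. If neither is $t$, we also use the line. Should the merged section be labelled $hh$, then so was $\beta$, and (S2) is inherited.

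If only $\beta$ has outer label $t$, use $j\to i$. Then $\beta$ becomes a section $tt$ avoiding $d$. The section $\alpha$ either keeps its labels, or contains the active vertex $i$ and has no label $t$.

If only $\alpha$ has outer label $t$, use $i\to j$. Then $\alpha$ becomes a section $tt$ avoiding $d$, and $\beta$ is unchanged. □

**Proposition 4.7.** *There is a local calculus with 15 states for chain graphs.*

*Proof.* A chain graph with all vertices inactive is normal. We show how to remove a vertex $k$ from a normal graph. A *passage* is a path of length at least two from $i\ne k$ to $j\ne k$, possibly with $i=j$, whose intermediate points all equal $k$.

*First case: $k$ is active, or is to be conditioned on.* In the latter event make $k$ active, which affects no statement with $k\in d$. By Lemma 4.5(a), make every $i$ with $i-k$ or $i\to k$ active. Then normalize. Now all edges at $k$ are links labelled $t$ or $g$ at $k$. So every intermediate occurrence of $k$ is a section by itself. It satisfies (S1) and (S2) exactly when it is labelled $gg$, or is labelled $tt$ and $k$ is being marginalized over.

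For every passage whose occurrences of $k$ are all of this kind, add a link between $i$ and $j$ carrying the first and last link labels of the passage. Then delete $k$. Contracting passages to links, or expanding these links, leaves all other sections of a path unchanged. So the new graph has the required model. It is tame, because a link between $k$ and an inactive vertex has label $h$ at that vertex.

*Second case: $k$ is inactive and is to be marginalized over.* There is no label $g$ at $k$. So a section consisting only of occurrences of $k$ satisfies (S1) and (S2) exactly when it has a label $t$. Consider the passages in which this holds for every section lying between two links. If such a passage has no link, add the line $i-j$. Otherwise add a link between $i$ and $j$ carrying the initial label of its first link and the final label of its last link. Then delete $k$.

Under contraction or expansion of these passages, the other sections keep their labels and only lose or gain occurrences of $k$. As $k$ is inactive and outside $d$, the new graph has the required model.

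To check tameness, let $i$ be inactive. The label of a new link at $i$ was a label at $i$ or at $k$, so it is not $g$. If it is $t$, then the first link of the passage is a forward arrow. Any section between this link and the next begins with $h$, so it ends with $t$. Hence the next link is also a forward arrow, and so on. The new link is therefore $i\to j$.

In both cases, finish by normalizing and applying Lemma 4.6. Let the mark of a vertex record whether it is active and which self loops it has. Let the state of a pair record one of the 15 proper subsets of its four permitted edges. The new activity and self loops of $i$ are determined on $\{i,k\}$, and the new edges between $i$ and $j$ on $\{i,j,k\}$. So (L1)–(L3) hold. □

**Theorem 4.8.** *The least number of states of a local calculus, in the sense of Definition 4.1, is 6 for DAGs, 8 for directed graphs and for directional graphs, 15 for chain graphs with Frydenberg's separation, and 16 for MC graphs.*

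*Proof.* The lower bounds are Proposition 4.3, since directed graphs are directional. The upper bounds are Propositions 4.4 and 4.7 and Koster's rule. □

## 5. Concluding remarks

Ancestral graphs represent all models obtainable from DAGs with five states per pair (Richardson and Spirtes 2002). By Theorem 4.8, strict locality costs exactly one more state. No change of separation concept, and no finite system of vertex marks, gives a local calculus for DAGs that keeps at most one of the four edges at each pair. For chain graphs the gap is larger. The anterial graphs and chain mixed graphs of Sadeghi (2016) have five and eight states, respectively, whereas fifteen are needed.

The finiteness of the set of marks is not essential. For MC graphs the construction in Section 4.1 has no hidden vertices. So (2) shows that, even if $R$ may grow with the order $n$ of the initial graph, saving one state requires marks of $\Omega(n)$ bits. That is the order of magnitude needed to store all the edges at a vertex.

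Two questions are not settled here. The lower bounds of Section 4 use (L1), so they do not cover procedures that first transform the whole graph and only then work locally. Also, Theorem 3.7 is sharp for interchangeability, but for the number of independence models on $n$ vertices it gives only an upper bound. We have not determined the exponent of that number.
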